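# Speed Limits for Safe Distributed Control of Multi-Agent Systems with Random Delays and Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a team can maneuver when its coupling constraints must hold no matter which packets are delayed or lost. The agents are deterministic, only the leader is told the mission, and without a mission the team must stay at rest. For arbitrary dynamics, constraints and directed graphs, the trajectories that safe controllers can produce when packets arrive on time are characterized by an open-loop condition over a polyhedron of link latencies. Two sharp speed limits follow for strongly connected networks. For convex constraints that are bounded modulo a subspace, the attainable velocities are those for which a scaled copy of this polyhedron fits in the safe set. For regular nonlinear constraints that pin each agent within a tolerance $g\to0$, the minimum maneuver time is asymptotic to $1/g$ times an explicit Finsler distance. Both limits bind every safe controller in every delay realization. Agents that can track slow references approach them by exchanging a short counter, provided late packets are rare. For constraints on relative positions, the optimum is found for each delay realization. A team of bounded diameter cannot travel on a network that is only weakly connected.

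## I. Introduction

Vehicles in close formation must respect constraints that couple their positions, while learning of one another's intentions over an imperfect network. Distributed model predictive control (MPC) addresses this by exchanging planned trajectories. El-Ferik, Siddiqui and Lewis [1] compress the plans with neural networks and correct for random delays with time stamps. They study practical stability with collision avoidance on strongly and weakly connected networks, assuming that delays stay below $R_{\min}/v_{\max}$, the safety radius divided by the top speed. Learned compression is pursued further in [2]. Coupled constraints are guaranteed by sequential replanning in [3], by stored fallback trajectories in [4], by a delay check in [5], and by contracts in [6], [7]. Coordination through path parameters under losses and delays is studied in [8]. These works give sufficient conditions for particular controllers. They do not say what the best controller can do, or whether sending better predictions can compensate for latency. A limitation for a broad nonlinear class is known for string stability [9], but it stems from disturbances and relative sensing.

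Distributed computing supplies several ideas used here. The two generals argument shows that unreliable links cannot produce a simultaneous decision [10], [11], and Varghese and Lynch quantify it with information levels [12]. Consistent cuts are due to Chandy and Lamport [13], and polyhedra of admissible time shifts appear in clock synchronization [14]. Our counter is the conservative synchronization rule of [15], [16], whose throughput is a max-plus quantity [17]. The demarcation protocol maintains linear constraints by passing slack between sites [18]. Invariants that need no coordination are characterized in [19], and a max-plus relation among consistency, availability and latency is given in [20]. To our knowledge, none of these determines the motions available to a constrained dynamical team.

In this paper we optimize over all distributed controllers, allowing unlimited packet size and computation, exact knowledge of the agent's own state, and synchronized clocks. Safety must hold under every pattern of delays and losses. The main idea is to consider the trajectory each agent would follow if it stopped hearing from the others, evaluate all these trajectories at one instant, and average over the time at which hearing stops. The results are as follows.

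(a) For any dynamics, safe set and digraph, we characterize the on-time behavior of safe controllers and show that one-bit packets realize all of it (Theorem 1). For sampled linear agents with polyhedral constraints, the optimum over a finite horizon is a convex program of polynomial size (Corollary 1).

(b) For convex safe sets that are bounded modulo a subspace, we find the attainable cruise velocities (Theorem 2).

(c) For regular nonlinear constraints that pin every agent, including those of infinitesimally rigid formations, we find the minimum maneuver time as the tolerance tends to zero (Theorem 3).

(d) For constraints on relative positions, we find the best speed in every delay realization (Theorem 4).

(e) We express the limits in (b) and (c) through optimal transport costs, and show that a team of bounded diameter needs strong connectivity to travel (Lemmas 2 and 3).

Attainability in (b)–(d) requires agents that can track slow references. In (b) and (c) it also requires a strongly connected network, and the bounds are sharp for on-time delivery and in the limit of rare late packets.

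## II. Preliminaries

Let $|\cdot|$ be the Euclidean norm, $\mathbf 1\in\mathbb R^N$ the vector of ones, and $e_i$ the $i$th unit vector. A team vector $v=(v^1,\dots,v^N)\in\mathbb R^n$ has one block per agent, and $\theta\odot v=(\theta_1v^1,\dots,\theta_Nv^N)$. If $K$ is compact and convex with the origin in its interior, its gauge is $\|x\|_K=\min\{\lambda\ge0:x\in\lambda K\}$.

The network is a directed graph on agents $A^1,\dots,A^N$, $N\ge2$. A link $(j,i)\in E$ carries packets from $A^j$ to $A^i$ and has an integer *latency* $d_{ji}\ge1$. Let $D_{ji}$ be the least total latency of a directed path from $j$ to $i$, with $D_{ii}=0$ and $D_{ji}=\infty$ if there is no path. The network is *strongly connected* if $D=\max D_{ji}$ is finite. Define the *causal polyhedron* and its normalized section by

$$P=\{\theta\in\mathbb R^N:\ \theta_i-\theta_j\le d_{ji}\ \text{ for all }(j,i)\in E\},\qquad P_0=\{\theta\in P:\theta_1=0\}.\tag{1}$$

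The set $P$ contains $0$ and each $e_i$. It is preserved by adding multiples of $\mathbf 1$, by componentwise minima and maxima, and by rounding down. If the network is strongly connected, then $|\theta_i|\le D$ on $P_0$. Since

$$\theta=\int_0^1\lfloor\theta+\tau\mathbf 1\rfloor\,d\tau,\tag{2}$$

both $P$ and $P_0$ are convex hulls of their integer points.

### A. Distributed Multi-Agent Control with Hard Coupling Constraints

Agent $A^i$ has dynamics $\dot x^i=f^i(x^i,u^i)$, a given initial state, and a position $y^i$ that is a continuous function of $x^i$. An input is *admissible* if it yields a unique trajectory that satisfies the agent's own state and input constraints. The team starts at $y_0$ and must remain in a *safe set* $\mathcal S\subset\mathbb R^n$, which may encode collision avoidance, communication range or formation shape.

At each integer time $s\ge0$, every agent first receives and then sends one time-stamped packet on each outgoing link. A packet on $(j,i)$ arrives at an integer time no earlier than $s+d_{ji}$, or never. At time $0$, the leader $A^1$ may be given a mission, such as a way-point. A *run* specifies all arrival times and whether the mission is given. In the *nominal run* the mission is given and every packet takes exactly its latency.

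A *controller* computes each agent's input and packets as arbitrary functions of time and of everything that agent has received. It is *safe* if:

- in every run, all inputs are admissible and $y(t)\in\mathcal S$ for all $t\ge0$;
- in every run without the mission, $y(t)\equiv y_0$.

Randomized controllers are covered by fixing their random seeds.

**Problem 1.** Characterize the team trajectories that safe controllers can produce, and find the fastest ones.

### B. Data Compression

The attainability parts of Theorems 2–4 use the following assumption. No lower bound uses it.

**Assumption 1.** There are $\nu\ge2$, $\delta>0$ and closed convex neighborhoods $V^i$ of the origin with this property. Agent $A^i$ can track, exactly and causally, every smooth reference that starts from rest at $y_0^i$, has velocity in $V^i$, and has derivatives of orders $2,\dots,\nu$ bounded by $\delta$.

A fully actuated mass with drag and bounded force is an example.

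A *causal plan* is a smooth curve $z:\mathbb R\to\mathbb R^n$ with $z(s)=y_0$ for $s\le0$ and

$$z[\theta]:=\big(z^1(\theta_1),\dots,z^N(\theta_N)\big)\in\mathcal S\quad\text{for all }\theta\in P.\tag{3}$$

Each agent can compute the plan from the mission, so only its progress along the plan has to be transmitted.

**Algorithm 1** (strongly connected network). Fix $H\ge1$ and a smooth probability density $\kappa$ supported in $[0,1]$. Put $m_i(t)=0$ for $t<0$. At each integer $t\ge0$, agent $A^i$ proceeds as follows.

1. Let $\hat m_{ji}(t)$ be the largest counter received from $A^j$, or $0$ if there is none.
2. If the mission is unknown, set $m_i(t)=0$. Otherwise set
$$m_i(t)=\min\Big\{m_i(t-1)+1,\ \min_{(j,i)\in E}\big(\hat m_{ji}(t)+d_{ji}\big)\Big\}.$$
3. Send $m_i(t)$. Attach the mission if it is known and $m_i(t)\le D$.
4. Let $\tilde m_i$ be the piecewise linear function with $\tilde m_i(s+1)=m_i(s)$ at the integers. Until time $t+1$, track $z^i(\vartheta_i(\cdot))$, where
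$$\vartheta_i(\tau)=\int_0^1\kappa(\sigma)\,\tilde m_i(\tau-H\sigma)\,d\sigma.\tag{4}$$

## III. Performance Analysis

We begin with a general reduction of Problem 1 to an open-loop problem. All the lower bounds rest on it.

A *fallback family* assigns to each agent $A^i$ and each $s\in\mathbb Z$ an admissible input $u^i(\cdot;s)$, with position $y^i(\cdot;s)$, such that:

- **(F1)** $u^i(t;s)=u^i(t;s')$ whenever $s\le s'$ and $t<s+1$;
- **(F2)** $y^i(\cdot;s)\equiv y_0^i$ whenever $s<D_{1i}$;
- **(F3)** $y(t;\theta):=(y^i(t;\theta_i))_{i}\in\mathcal S$ for all $t\ge0$ and $\theta\in P\cap\mathbb Z^N$.

Its *main trajectory* is $y^i(t)=y^i(t;\lfloor t\rfloor)$.

**Theorem 1.** *Let the dynamics, the safe set and the network be arbitrary.*

*(a) In every run with the mission, the trajectory of a safe controller is the main trajectory of a fallback family.*

*(b) The main trajectory of every fallback family is produced in the nominal run by a safe controller whose packets have a one-bit payload.*

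*Proof.* (a) Fix the run $\omega$. Define $u^i(\cdot;s)$ as the input that the control law of $A^i$ generates when it receives exactly what it receives in $\omega$ up to time $s$, and nothing afterwards. Causality gives (F1) and identifies the main trajectory with the trajectory in $\omega$.

Call $\theta\in\mathbb Z^N$ *consistent* if every packet that reaches some $A^i$ by time $\theta_i$ in $\omega$ was sent by its sender $A^j$ by time $\theta_j$. Form the truncated run $\omega|\theta$ by losing every packet that would reach $A^i$ after $\theta_i$, and by withholding the mission if $\theta_1<0$.

Suppose $\theta$ is consistent. By induction on the sending time, every packet that survives has the same content as in $\omega$. Hence $A^i$ applies $u^i(\cdot;\theta_i)$ in $\omega|\theta$. Safety in that run shows that these inputs are admissible and that $y(t;\theta)\in\mathcal S$.

Every $\theta\in P\cap\mathbb Z^N$ is consistent, because a packet that reaches $A^i$ by $\theta_i$ was sent by $\theta_i-d_{ji}\le\theta_j$. This proves (F3), and the choice $\theta=s\mathbf 1$ proves admissibility for all $s$. If $s<D_{1i}$, take $\theta_k=\min\{s,D_{1k}-1\}$. This vector lies in $P$, with $\theta_i=s$ and $\theta_1<0$. The truncated run has no mission, which proves (F2).

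(b) Call $A^i$ *on schedule* at an integer time $t\ge0$ if all of the following hold:

- it was on schedule at times $0,\dots,t-1$;
- it has the mission, in case $i=1$;
- on every link $(j,i)$ with $d_{ji}\le t$, the packet sent at $t-d_{ji}$ has arrived and carries a $1$.

An agent sends $1$ while on schedule and $0$ otherwise. Let $\theta_i\in\{-1,0,\dots,\infty\}$ be its last time on schedule. It applies $u^i(t;\lfloor t\rfloor)$ while on schedule and $u^i(t;\theta_i)$ afterwards.

The third condition gives $\theta_i\le\theta_j+d_{ji}$ on every link. By (F1), the team position at time $t$ is $y(t;\min\{\theta,\lfloor t\rfloor\mathbf 1\})$, which lies in $\mathcal S$ by (F3). Without the mission we have $\theta_1=-1$, so $\theta_i\le D_{1i}-1$, and (F2) keeps the team at rest. In the nominal run all agents remain on schedule. ∎

Condition (F3) involves exponentially many vectors $\theta$. For linear constraints it is equivalent to a small system of local budgets.

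**Corollary 1.** *Fix $t$, a constraint $\sum_i a^i\cdot y^i\le\beta$, and inputs satisfying (F1) and (F2). Put $\bar s=\lfloor t\rfloor$ and $\varphi_i(s)=a^i\cdot y^i(t;s)$. The constraint holds at $y(t;\theta)$ for all $\theta\in P\cap\mathbb Z^N$ if and only if there are numbers $\beta_i$ with sum $\beta$, and transfers $w_{ji}(r)\ge0$ for $0\le r\le\bar s-d_{ji}$, such that*

$$\varphi_i(s)\le\beta_i+\sum_{(j,i)\in E}\ \sum_{r\le s-d_{ji}}w_{ji}(r)-\sum_{(i,k)\in E}\ \sum_{r\le s}w_{ik}(r)\tag{5}$$

*for all $i$ and $-1\le s\le\bar s$.*

*Proof.* By (F1) and (F2), we may clip $\theta$ to $[-1,\bar s]^N$. Sum (5) at $s=\theta_i$. Every transfer counted as received is also counted as sent, so the constraint follows.

For the converse we use the linear program for maximum-weight closures [21]. Maximize $\sum_{i,s}\pi_i(s)\varphi_i(s)$ over probability vectors $\pi_i$ on $\{-1,\dots,\bar s\}$, subject to

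$$\pi_i([r+d_{ji},\bar s])\le\pi_j([r,\bar s]),\qquad(j,i)\in E,\quad 0\le r\le\bar s-d_{ji}.$$

Given a feasible $\pi$, draw each $\theta_i$ as the quantile of $\pi_i$ at one common uniform level. Then $\theta\in P$ almost surely, so the optimal value is at most $\beta$. Linear programming duality supplies multipliers $w_{ji}(r)\ge0$ for which the optimal value equals $\sum_i\max_s(\varphi_i(s)-I_i(s))$. Here $I_i(s)$ is the net transfer on the right of (5). Choose each $\beta_i$ no smaller than the corresponding maximum, with sum $\beta$. ∎

Suppose the agents are linear, inputs are held between samples, and polyhedral constraints are imposed at $t=0,\dots,T$. The proofs above apply unchanged. Minimizing a convex cost of the nominal trajectory over all safe controllers is then a convex program. It has $O(NT^2)$ input vectors and $O(|E|T^2)$ transfers per coupling constraint.

### A. Safety and Progress of the Counter Algorithm

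The controller in Theorem 1(b) gives up at the first late packet. Algorithm 1 resumes instead.

**Lemma 1.** *Algorithm 1 has the following properties.*

*(a) In every run, $\vartheta(t)\in P$, $0\le\dot\vartheta_i\le1$, and $|\vartheta_i^{(q)}|\le C_qH^{1-q}$ for $q\ge2$. The algorithm is safe whenever the references satisfy Assumption 1.*

*(b) In the nominal run, $m_i(t)\ge t-D$.*

*(c) Suppose the mission is given and packets behave independently, each missing its latency with probability at most $p$. Let $k$ be the largest in-degree, with $kp<1$. Then, almost surely,*

$$\liminf_{t\to\infty}\frac{m_i(t)}t\ge1-\rho(p),\qquad\rho(p)=\frac{\log(2k+2)}{\log(1/(kp))}.$$

*(d) On link $(j,i)$, the counter can be encoded in $\lceil\log_2(1+d_{ji}+D_{ij})\rceil$ bits, besides the time stamp.*

*Proof.* (a) By induction, each counter increases by $0$ or $1$ per step, and

$$m_i(t)\le\hat m_{ji}(t)+d_{ji}\le m_j(t)+d_{ji}.$$

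Thus $m(t)\in P$. Interpolation and the averaging (4) use the same weights for all agents, so $\vartheta(t)\in P$. The derivative bounds follow by placing one derivative on $\tilde m_i$ and the rest on $\kappa$. Now (3) gives $y(t)\in\mathcal S$. Without the mission, all counters stay at zero.

(b), (c) While some agent lacks the mission, all counters are at most $D$, so the mission keeps being forwarded. Let $t_0$ be the time at which all agents have it. Then $t_0\le D$ in the nominal run, and $t_0<\infty$ almost surely in (c).

Let $\chi_i(t)=1$ if a packet due at $A^i$ at time $t$ is late, and $\chi_i(t)=0$ otherwise. The lag $\lambda_i(t)=t-m_i(t)$ is at most $t_0$ for $t\le t_0$. For $t>t_0$,

$$\lambda_i(t)\le\chi_i(t)+\max\Big\{\lambda_i(t-1),\ \max_{(j,i)\in E}\lambda_j(t-d_{ji})\Big\}.$$

Setting $\chi\equiv0$ proves (b).

In general, $\lambda_i(t)-t_0$ is at most the largest sum of $\chi$ along a backward path of this recursion. There are at most $(k+1)^t$ such paths. Each meets at most $t$ independent indicators, of mean at most $kp$. The probability that some sum reaches $\rho't$ is therefore at most $[(2k+2)(kp)^{\rho'}]^t$. This is summable for $\rho'>\rho(p)$, and the Borel–Cantelli lemma gives (c).

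(d) The receiver discards packets older than the newest one it holds. A newer packet, sent at $s<t$, carries a value satisfying

$$\hat m_{ji}(t-1)\le m_j(s)\le m_i(s)+D_{ij}\le\hat m_{ji}(t-1)+d_{ji}+D_{ij}.$$

Its residue modulo $1+d_{ji}+D_{ij}$ therefore determines it. ∎

Neither $\rho(p)$ nor the payload on a two-way link depends on the size of the team.

### B. Speed of a Team with Convex Constraints

Let $\mathcal S=\mathcal S_0+L$, where $\mathcal S_0$ is compact and convex and $L$ is a subspace, for example the common translations. Define

$$\mathcal V=\{v\in\mathbb R^n:\ \text{there is }c\in\mathbb R^n\text{ with }c+\theta\odot v\in\mathcal S\text{ for all }\theta\in P\}.\tag{6}$$

Taking $\theta=s\mathbf 1$ shows that $\mathcal V\subset L$.

**Theorem 2.** *(a) For every network, safe controller and run, each limit point of $y(t)/t$ as $t\to\infty$ lies in $\mathcal V$.*

*(b) Suppose the network is strongly connected, $y_0$ is interior to $\mathcal S$, and Assumption 1 holds. Let $v\in\mathcal V\cap\prod_iV^i$ and $0<\varepsilon<1$. With a suitable plan and $H$, Algorithm 1 is safe and gives $y(t)=(1-\varepsilon)\vartheta_1(t)v+O(1)$ in every run. In particular, $y(t)/t\to(1-\varepsilon)v$ in the nominal run.*

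If the sets $V^i$ are also hard velocity limits, the closure of the set of attainable cruise velocities is thus exactly $\mathcal V\cap\prod_iV^i$. Under random delays, Lemma 1(c) shows that at most a fraction $\rho(p)$ of the speed is lost.

*Proof.* (a) We may assume the mission is given. Fix $T$ and take the fallback family of Theorem 1(a). Evaluate all its branches at time $T$, writing $z^i(s)=y^i(T;s)$. Then

$$z^i(s)=y_0^i\ \ (s<0),\qquad z^i(s)=y^i(T)\ \ (s\ge T),\qquad z[\theta]\in\mathcal S\ \ (\theta\in P\cap\mathbb Z^N).\tag{7}$$

Put $R=\lceil\sqrt T\rceil$ and $I=\{-R-1,\dots,\lceil T\rceil+R\}$. For an integer vector $\theta\in P$ with all $|\theta_i|\le R$, telescoping gives

$$\sum_{s\in I}\big(z^i(s+\theta_i)-z^i(s)\big)=\theta_i\,\big(y^i(T)-y_0^i\big).$$

Average the points $z[\theta+s\mathbf 1]\in\mathcal S$ over $s\in I$. By convexity,

$$c_T+\theta\odot\frac{y(T)-y_0}{|I|}\in\mathcal S,\qquad c_T=\frac1{|I|}\sum_{s\in I}z(s)\in\mathcal S.$$

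The point $c_T$ does not depend on $\theta$. After subtracting an element of $L$, we may take $c_T\in\mathcal S_0$.

Let $T\to\infty$ along a sequence on which $y(T)/T\to v$ and $c_T\to c$. Since $|I|/T\to1$ and $\mathcal S$ is closed, $c+\theta\odot v\in\mathcal S$ for every integer $\theta\in P$. By (2), the same holds on all of $P$.

(b) Take $c$ from (6), and let $\mathcal S$ contain the ball of radius $r_0$ about $y_0$. Let $\psi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For small $\eta>0$, set

$$\mu(s)=(1-\varepsilon)\psi(\eta s),\qquad z(s)=y_0+\mu(s)(c-y_0)+v\int_0^s\mu(\sigma)\,d\sigma.$$

Write $\theta\in P$ as $s\mathbf 1+\theta'$ with $\theta'\in P_0$. Since $P_0$ is bounded and $\dot\mu=O(\eta)$, uniformly in $s$ we have

$$z[\theta]=(1-\mu(s))\,y_0+\mu(s)\,(c+\theta'\odot v)+v\int_0^s\mu(\sigma)\,d\sigma+O(\eta).$$

The first two terms form a point whose $\varepsilon r_0$-neighborhood lies in $\mathcal S$. The third term lies in $L$. Hence $z$ is a causal plan for small $\eta$.

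The reference velocity of $A^i$ is $\dot\vartheta_i\,(\mu v^i+O(\eta))$. It lies in $V^i$ for small $\eta$, because $\mu\le1-\varepsilon$. The higher derivatives are $O(\eta+1/H)$, so Assumption 1 applies for small $\eta$ and large $H$. Finally, $z(s)=(1-\varepsilon)sv+O(1)$ for $s\ge0$ and $|\vartheta_i-\vartheta_1|\le D$. Lemma 1 completes the proof. ∎

### C. Minimum Time of a Team with Nonlinear Constraints

We now consider a team that must stay close to a manifold $M$ of allowed configurations.

**Assumption 2.** The set $M\ni y_0$ is a closed, connected, smooth submanifold of $\mathbb R^n$. On $\mathcal N=\{y:\operatorname{dist}(y,M)<r_0\}$, the map $h$ is smooth, has bounded first and second derivatives, and vanishes on $M$. Let $J(y)$ be its Jacobian, and $J_i(y)$ the block belonging to $A^i$. There is $\alpha>0$ such that, for all $y\in\mathcal N$, all $i$ and all $\zeta$,

$$|h(y)|\ge\alpha\operatorname{dist}(y,M),\qquad|J_i(y)\zeta|\ge\alpha|\zeta|.\tag{8}$$

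The first inequality is a regularity condition. The second says that each agent is *pinned*: it cannot move alone without changing $h$. Given a compact convex set $K$ with the origin in its interior, the safe set with tolerance $g$ is

$$\mathcal S_g=\{y\in\mathcal N:\ h(y)\in gK\}.$$

A standard example is an infinitesimally rigid formation whose points affinely span the ambient space. Here $M$ consists of its placements under proper rigid motions, and $h_{ij}(y)=|y^i-y^j|-s_{ij}$, where $s_{ij}$ are the edge lengths. The lower side of each edge constraint is collision avoidance with clearance $g$.

For $y\in M$ and $v\in\mathbb R^n$, define

$$F_y(v)=\min_{c\in\mathbb R^n}\ \max_{\theta\in P_0}\ \big\|J(y)(c+\theta\odot v)\big\|_K.\tag{9}$$

Let $\operatorname{dist}_F(y_0,y_1)$ be the infimum of $\int F_\gamma(\dot\gamma)$ over smooth paths $\gamma$ in $M$ from $y_0$ to $y_1$.

**Theorem 3.** *Let the network be strongly connected, let Assumption 2 hold, and fix $y_1\in M$.*

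*(a) If a controller that is safe for $\mathcal S_g$ gives $y(T)=y_1$ in some run, then, as $g\to0$,*

$$gT\ge\operatorname{dist}_F(y_0,y_1)-O(g^{1/3}).$$

*The error term is independent of the controller, the agent dynamics and the run.*

*(b) Suppose also that Assumption 1 holds, and let $\varepsilon>0$. For all small $g$, Algorithm 1 with a suitable plan is safe and reaches $y_1$ in the nominal run by time $(\operatorname{dist}_F(y_0,y_1)+\varepsilon)/g$. Under the conditions of Lemma 1(c) with $\rho(p)<1$, the same bound divided by $1-\rho(p)$ holds with probability tending to one as $g\to0$.*

*Under both assumptions, the least nominal maneuver time $T_g$ over all safe controllers therefore satisfies*

$$\lim_{g\to0}g\,T_g=\operatorname{dist}_F(y_0,y_1).\tag{10}$$

*Proof.* We first record some properties of $F$. It is sublinear in $v$, and the choice $c=0$ gives $F_y(v)\le C|v|$.

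The Jacobian $J(y)$ annihilates tangent vectors, so $c$ may be taken normal to $M$. For normal $c$, the first inequality in (8) gives $|J(y)c|\ge\alpha|c|$. Taking $\theta=0$ shows that a minimizer exists with $|c|\le C|v|$. Using this minimizer at a nearby point $y'\in M$ gives

$$|F_y(v)-F_{y'}(v)|\le C|y-y'|\,|v|.$$

For tangent $v$, the maximum over $P_0$ equals the maximum over $P$. Comparing $\theta=0$ with $\theta=e_i$ and using (8) gives $|v^i|\le CF_y(v)$. Thus $F$ is a Finsler metric on $M$, possibly asymmetric.

Finally, let $\xi,\xi'$ be nearby points in a fixed bounded part of $M$. Projecting the segment between them onto $M$ gives a path with velocity $\xi'-\xi+O(|\xi'-\xi|^2)$. Hence

$$\operatorname{dist}_F(\xi,\xi')\le F_\xi(\xi'-\xi)+O(|\xi'-\xi|^2).\tag{11}$$

(a) We may assume that the mission is given and that $gT\le\operatorname{dist}_F(y_0,y_1)+1$. Define $z^i(s)=y^i(T;s)$, so that (7) holds. By (8), every point of $\mathcal S_g$ is within $O(g)$ of $M$.

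*Step 1: consecutive fallback branches stay close.* Fix $i$ and $s$, and put $\zeta(t)=y^i(t;s+1)-y^i(t;s)$. The configurations $y(t;s\mathbf 1)$ and $y(t;s\mathbf 1+e_i)$ both lie in $\mathcal S_g$, and they differ only by $\zeta(t)$ in block $i$.

By Taylor's formula and (8), there is $r_1>0$, independent of $g$, such that $|\zeta(t)|\le r_1$ implies

$$\tfrac\alpha2|\zeta(t)|\le g\operatorname{diam}K.$$

The function $\zeta$ is continuous and $\zeta(0)=0$. For small $g$ it can therefore never reach norm $r_1$, and so

$$|z^i(s+1)-z^i(s)|\le Cg\quad\text{for all }i,s.\tag{12}$$

In particular, all the points $z(s)$ lie in a bounded set that does not depend on $g$.

*Step 2: averaging over blocks.* Put $B=\lceil g^{-1/3}\rceil$ and $s_k=-1+kB$. Let $\xi_k$ be a point of $M$ nearest to $z(s_k)$, and let $\bar z_k$ be the mean of $z(s)$ over $s_k\le s<s_{k+1}$.

Fix an integer vector $\theta\in P_0$ and an $s$ in this block. The point $z[\theta+s\mathbf 1]$ lies in $\mathcal S_g$, and by (12) it is within $O(Bg)$ of $\xi_k$. Linearizing $h$ at $\xi_k$ gives

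$$\big\|J(\xi_k)\big(z[\theta+s\mathbf 1]-\xi_k\big)\big\|_K\le g+O(B^2g^2).\tag{13}$$

Telescoping, together with (12) and $|\theta_i|\le D$, gives

$$\sum_{s=s_k}^{s_{k+1}-1}z[\theta+s\mathbf 1]=B\bar z_k+\theta\odot(\xi_{k+1}-\xi_k)+O(g).$$

Sum (13) over the block and use $B^3g^2=O(g)$. With $c=B(\bar z_k-\xi_k)$, we obtain

$$\big\|J(\xi_k)\big(c+\theta\odot(\xi_{k+1}-\xi_k)\big)\big\|_K\le Bg+O(g).$$

The vector $c$ does not depend on $\theta$, and (2) extends the inequality to all of $P_0$. Therefore $F_{\xi_k}(\xi_{k+1}-\xi_k)\le Bg+O(g)$.

*Step 3: summation.* Since $|\xi_{k+1}-\xi_k|=O(Bg)$, inequality (11) gives $\operatorname{dist}_F(\xi_k,\xi_{k+1})\le Bg+O(g)$. We have $\xi_0=y_0$, and $\xi_k=y_1$ once $s_k\ge T$. This takes at most $(T+1)/B+1$ blocks. Hence

$$\operatorname{dist}_F(y_0,y_1)\le(T+1+B)\,g\,\big(1+O(1/B)\big)=gT+O(g^{1/3}).$$

(b) Reparametrize a nearly shortest path to obtain a smooth curve $\gamma:\mathbb R\to M$ and a number $\ell<\operatorname{dist}_F(y_0,y_1)+\varepsilon$ with the following properties. The curve equals $y_0$ on a neighborhood of $(-\infty,0]$, equals $y_1$ on a neighborhood of $[\ell,\infty)$, and satisfies $F_\gamma(\dot\gamma)<1$ everywhere.

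At each parameter value, some $c$ makes the maximum in (9) less than $1$. The same $c$ works at nearby values, and $c=0$ works where $\gamma$ is constant. The maximum is convex in $c$. A partition of unity therefore gives a smooth function $c(\cdot)$, vanishing outside $(0,\ell)$, and $\varepsilon'>0$ such that

$$\big\|J(\gamma(\sigma))\big(c(\sigma)+\theta\odot\dot\gamma(\sigma)\big)\big\|_K\le1-\varepsilon'\qquad(\sigma\in\mathbb R,\ \theta\in P_0).$$

Set $z(s)=\gamma(gs)+g\,c(gs)$. For $\theta\in P_0$, uniformly in $s$,

$$z[\theta+s\mathbf 1]=\gamma(gs)+g\big(c(gs)+\theta\odot\dot\gamma(gs)\big)+O(g^2).$$

Consequently $\|h(z[\theta+s\mathbf 1])\|_K\le(1-\varepsilon')g+O(g^2)\le g$ for small $g$. Thus $z$ is a causal plan.

With $H=1$, the reference derivatives of orders $1,\dots,\nu$ are $O(g)$, so Assumption 1 applies. The team is at $y_1$ once all $\vartheta_i\ge\ell/g$. The counters do not depend on $g$, so Lemma 1(b) and (c) give the two time bounds. ∎

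### D. Speed of a Team under General Random Delays

When late packets are frequent, the upper and lower bounds above need not meet. For formations specified by relative positions, as in [1], the optimum can be found in every run.

Let all positions lie in the same normed space. Let $\mathcal E$ be a connected undirected graph on the agents, with tolerances $g_{ij}=g_{ji}>0$, and put

$$\mathcal S=\big\{y:\ \|(y^i-y_0^i)-(y^j-y_0^j)\|\le g_{ij}\ \text{ for all }\{i,j\}\in\mathcal E\big\}.\tag{14}$$

Fix a run with the mission. For integers $t\ge0$, set $\tau_{ii}(t)=t$. For $j\ne i$, let $\tau_{ji}(t)$ be the latest time at which $A^j$ starts a chain of relayed packets that reaches $A^i$ by time $t$. Put $\tau_{ji}(t)=-1$ if there is no such chain. Define a weighted version of the information level of [12] by

$$Q_i(t)=\begin{cases}0,&t<0\ \text{ or }\ \tau_{1i}(t)<0,\\[2pt]\displaystyle\min_{j:\{i,j\}\in\mathcal E}\big(g_{ij}+Q_j(\tau_{ji}(t))\big),&\text{otherwise.}\end{cases}$$

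**Theorem 4.** *Let $\mathcal S$ be given by (14), and let the network be arbitrary.*

*(a) Every safe controller satisfies $\|y^i(t)-y_0^i\|\le Q_i(\lfloor t\rfloor)$ in every run with the mission.*

*(b) Suppose Assumption 1 holds, $\|e\|=1$, $\bar v>0$, and $\bar ve\in V^i$ for all $i$. There is a single safe controller for which $y^i(t)/t\to\min\{q^*,\bar v\}\,e$ in every such run with $Q_1(t)/t\to q^*$.*

*Proof.* (a) Fix $T$ and write $z^i(s)=y^i(T;s)$. We show by induction on $s$ that $\|z^i(s)-y_0^i\|\le Q_i(s)$. For $s<0$, this is (F2).

For $s\ge0$, the vector $\theta=(\tau_{ki}(s))_k$ is consistent in the sense of the proof of Theorem 1, because chains of packets can be concatenated. If $\theta_1<0$, the truncated run has no mission and $z^i(s)=y_0^i$. Otherwise, safety in the truncated run gives

$$\|z^i(s)-y_0^i\|\le g_{ij}+\|z^j(\tau_{ji}(s))-y_0^j\|\qquad(\{i,j\}\in\mathcal E).$$

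Since $\tau_{ji}(s)<s$, the induction closes. Now take $s=\lfloor T\rfloor$.

(b) Each $Q_i$ is nondecreasing, by induction on time. It follows that $Q_i(t)\le g_{ij}+Q_j(t)$ for $\{i,j\}\in\mathcal E$. Agent $A^i$ can compute $Q_i(t)$ if every packet carries the mission, when known, and the largest known level of each agent. Without the mission, all levels are kept at zero. Define

$$\tilde Q_i(t)=\min_{-1\le s\le t}\big(Q_i(s)+\bar v\,(t-s)\big).$$

These functions have increments in $[0,\bar v]$ and satisfy $|\tilde Q_i-\tilde Q_j|\le g_{ij}$. If $Q_1(t)/t\to q^*$, then connectedness of $\mathcal E$ gives $\tilde Q_i(t)/t\to\min\{q^*,\bar v\}$ for every $i$.

Smooth $\tilde Q_i$ as in (4), and let $A^i$ track $y_0^i$ plus $e$ times the result. Smoothing preserves the pairwise bounds and the limit. For large $H$, Assumption 1 applies. ∎

**Remark 1.** The speed limits are the cost of guaranteeing safety. The following points delimit their scope.

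- Suppose packets are independent and each is lost with positive probability. Then safety with probability one already implies all the lower bounds, in every run whose initial segments have positive probability. The initial segments of its truncations also have positive probability.
- If delivery within $\bar\Delta$ is guaranteed, the team can wait for the mission to spread and then move in unison. The proof of Theorem 3(a) still applies to maneuvers shorter than $\bar\Delta$, since a delay of $\bar\Delta$ is then indistinguishable from a loss.
- The limits do not apply if a positive probability of violation is accepted, or if all agents know in advance that the mission will be given.

#### 1) Strongly Connected Network

The quantities (6) and (9) have a transport interpretation. For $b\in\mathbb R^N$ with zero sum, let

$$W(b)=\min\Big\{\sum_{(j,i)\in E}d_{ji}w_{ji}:\ w\ge0,\ \ \sum_jw_{ji}-\sum_kw_{ik}=b_i\ \text{ for all }i\Big\}.$$

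This is the cost, measured in latency, of shipping slack from the agents that create it to the agents that consume it.

**Lemma 2.** *Let the network be strongly connected.*

*(a) If the set in Theorem 2 is $\mathcal S=\{y:a_l\cdot y\le\beta_l\text{ for all }l\}$, then $v\in\mathcal V$ if and only if $v\in L$ and some $c$ satisfies*

$$a_l\cdot c+W(b^l)\le\beta_l\quad\text{for all }l,\qquad b^l_i=a_l^i\cdot v^i.$$

*(b) In Theorem 3, let $K$ be the cube $\{\max_l|x_l|\le1\}$, let $v$ be tangent at $y$, and put $b^l_i=(J_i(y)v^i)_l$. If $D_{ij}=D_{ji}$ for all $i,j$, or if the rows of $J(y)$ are independent, then*

$$F_y(v)=\tfrac12\max_l\big(W(b^l)+W(-b^l)\big).$$

*Proof.* In both cases each $b^l$ has zero sum. Linear programming duality gives $\max_{\theta\in P}b\cdot\theta=W(b)$, which proves (a).

In (b), as $\theta$ ranges over $P$, the $l$th entry of $J(y)(c+\theta\odot v)$ ranges over the interval

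$$(J(y)c)_l+[-W(-b^l),\,W(b^l)].$$

Its largest absolute value is at least half its length, with equality when the interval is centered at zero. If the latencies are symmetric, then $P=-P$ and $c=0$ centers every interval. If the rows are independent, $J(y)c$ can be chosen freely. ∎

#### 2) Weakly Connected Network

**Lemma 3.** *Suppose the network is not strongly connected, and the distances between agents are bounded on $\mathcal S$. Then there is a bounded set that the team never leaves, under any safe controller and in any run.*

*Proof.* There is a nonempty proper set $\mathcal A$ of agents that no link enters from outside. Put $\theta_i=\lfloor t\rfloor$ on $\mathcal A$ and $\theta_i=-1$ elsewhere. Then $\theta\in P$.

By (F2) and (F3), the actual positions of the agents in $\mathcal A$, together with the initial positions of the others, form a safe configuration. The agents in $\mathcal A$ therefore stay within a fixed distance of the others' initial positions. The others stay within a fixed distance of $\mathcal A$, because $y(t)\in\mathcal S$. ∎

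Thus the bounded-delay hypothesis of [1] cannot be dropped on weakly connected networks if hard formation constraints are required.

## IV. Worked Examples

The following results are calculated from the theorems. Throughout, the network is strongly connected and Assumption 1 holds.

**Collision avoidance on a closed lane.** Let $N$ vehicles share a circular lane of length $\Lambda$. Agent $A^i$ must stay at least $R_{\min}$ behind $A^{i-1}$, with indices taken cyclically, and all initial gaps exceed $R_{\min}$. In unwrapped arc-length coordinates, $\mathcal S$ is a simplex plus the common translations.

By Lemma 2(a), a common speed $v>0$ is feasible exactly when the gaps can be chosen to be at least $R_{\min}+vD_{i-1,i}$. Apart from actuator limits, the supremal speed is

$$v^*=\frac{\Lambda-NR_{\min}}{\sum_iD_{i-1,i}}.$$

The mean time headway beyond the safety distance can never be less than the mean latency between successive vehicles. This holds whatever predictions they exchange.

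**A rigid triangle.** Let three planar agents keep an equilateral triangle of side $s$, with each side accurate to $g$. All six links have latency $d$. With $n_{ij}$ the unit vector along an edge, Lemma 2(b) gives

$$F_y(v)=d\,\max_{\{i,j\}}|n_{ij}\cdot v^i|.$$

A straight translation by $\Lambda$ parallel to an edge has Finsler length $d\Lambda$. Alternatively, the team can rotate by $30^\circ$ about its centroid, translate along an altitude, and rotate back. That path has length

$$d\Big(\frac{\sqrt3}2\Lambda+\frac{\pi s}{6\sqrt3}\Big),$$

which is smaller once $\Lambda>2.3\,s$. By (10), the straight translation is then not time-optimal for small $g$.

**Two agents with random delays.** Let two agents obey (14) with tolerance $g$, and let all packet delays be independent and identically distributed. Let $X$ be the time from a given instant until some packet sent at or after that instant arrives. The larger of the two levels rises by $g$ with each successive one-way trip. The strong law of large numbers gives $q^*=g/\mathbb EX$.

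For latency $d$ and loss probability $p$, this is

$$q^*=\frac g{d+p/(1-p)}.$$

For delays uniform on $\{1,\dots,6\}$ periods of $0.1$ s, the range simulated in [1], and a vanishingly small positive loss probability,

$$\mathbb EX=\sum_{k=0}^5\prod_{j=1}^k\Big(1-\frac j6\Big)\approx2.77\ \text{periods}.$$

A tolerance of $10$ m then limits the pair to about $36$ m/s.

## V. Conclusion

When coupling constraints must survive arbitrary delays and losses, the on-time behavior of distributed controllers is determined by fallback trajectories over the causal polyhedron. On strongly connected networks, this gives the exact cruise velocities for convex constraints that are bounded modulo a subspace. It also gives the asymptotically exact maneuver time for tight nonlinear formations in which every agent is pinned. Once the mission is known, a counter is enough to approach both limits when late packets are rare. For relative-position constraints the optimum is known in every delay realization.

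The exact speed for general constraints with frequent late packets remains open. So does the effect of disturbances, which would give agents information beyond the mission to transmit.

## References

[1] S. El-Ferik, B. A. Siddiqui and F. L. Lewis, "Distributed nonlinear MPC of multi-agent systems with data compression and random delays," *IEEE Trans. Autom. Control*, 2016; extended version on arXiv, April 2015.

[2] T. Schiz, P. H. J. Nardelli and H. Ebel, "Communication reduction via semantic-based encoding in DMPC using LSTMs," arXiv:2608.17592, 2026.

[3] A. Richards and J. P. How, "Robust distributed model predictive control," *Int. J. Control*, vol. 80, 2007.

[4] T. Schouwenaars, J. How and E. Feron, "Decentralized cooperative trajectory planning of multiple aircraft with hard safety guarantees," *AIAA Guidance, Navigation, and Control Conf.*, 2004.

[5] K. Kondo et al., "Robust MADER: Decentralized and asynchronous multiagent trajectory planner robust to communication delay," *IEEE Int. Conf. Robotics and Automation*, 2023.

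[6] S. Bodmer, D. Saccani, M. N. Zeilinger and A. Carron, "Anytime plug-and-play control with contract-based distributed MPC," arXiv:2607.04215, 2026.

[7] J. Geurts, D. Saccani, M. N. Zeilinger and A. Carron, "Distributed model predictive control with connectivity-based contracts," arXiv:2609.19912, 2026.

[8] R. Ghabcheloo et al., "Coordinated path-following in the presence of communication losses and time delays," *SIAM J. Control Optim.*, vol. 48, 2009.

[9] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[10] J. Gray, "Notes on data base operating systems," in *Operating Systems: An Advanced Course*, Springer, 1978.

[11] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, 1990.

[12] G. Varghese and N. A. Lynch, "A tradeoff between safety and liveness for randomized coordinated attack," *Inf. Comput.*, vol. 128, 1996.

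[13] K. M. Chandy and L. Lamport, "Distributed snapshots: Determining global states of distributed systems," *ACM Trans. Comput. Syst.*, vol. 3, 1985.

[14] B. Patt-Shamir and S. Rajsbaum, "A theory of clock synchronization," *ACM Symp. Theory of Computing*, 1994.

[15] K. M. Chandy and J. Misra, "Distributed simulation: A case study in design and verification of distributed programs," *IEEE Trans. Softw. Eng.*, vol. 5, 1979.

[16] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, 1985.

[17] F. Baccelli, G. Cohen, G. J. Olsder and J.-P. Quadrat, *Synchronization and Linearity*, Wiley, 1992.

[18] D. Barbará-Millá and H. Garcia-Molina, "The demarcation protocol: A technique for maintaining constraints in distributed database systems," *VLDB J.*, vol. 3, 1994.

[19] P. Bailis et al., "Coordination avoidance in database systems," *Proc. VLDB Endowment*, vol. 8, 2014.

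[20] E. A. Lee, S. Bateni, S. Lin, M. Lohstroh and C. Menard, "Quantifying and generalizing the CAP theorem," arXiv:2109.07771, 2021.

[21] J.-C. Picard, "Maximal closure of a graph and applications to combinatorial problems," *Management Science*, vol. 22, 1976.
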